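# Tight Bounds in the Number of Stages for Approximating Multi-Objective Time-Dependent Dynamic Programs with Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabia, Talbi, Van Woensel and De Kok approximate a time-dependent dynamic program with $N$ stages and $d$ objectives by keeping about $(2NL)^d$ partial solutions, or labels. Here $L=\epsilon^{-1}\ln B$, where $\epsilon$ is the precision and $B$ bounds the objectives. We determine the best dependence on $N$ for fixed $d$ in the presence of hard deadlines. With FIFO travel times and costs nondecreasing in time, $O(NL^{d-1}\epsilon^{2-d})$ labels per state suffice, with no error in the time objective. Conversely, on some networks with $m$ arcs, every deterministic algorithm that accesses travel times by evaluation needs $\Omega(mNL^{d-1})$ evaluations. A deterministic scheme that selects labels without seeing later stages must keep $(N-2)L^{d-1}-1$ of them, even for constant data with time windows. These bounds are tight in $N$ and $B$ for fixed $\epsilon$, and for two objectives the last one has the optimal leading constant. For every $\gamma>0$, randomized schemes of the same kind need $\Omega(N^{1-\gamma})$ labels for some fixed $\epsilon$ and polynomial $B$.

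*Key words:* Multi-objective optimization; Time-dependent costs; Time windows; Trimming; Lower bounds

## 1. Introduction

Routing and scheduling decisions are often judged by their completion time together with several costs, all of which vary with the time of day. Dynamic programming handles such problems by attaching a label, the vector of objective values, to each partial solution. There can be exponentially many non-dominated labels, so approximation schemes discard most of them after every stage. This is known as trimming.

Dabia et al. (2011) apply trimming to time-dependent problems under a FIFO assumption and a bound on the growth of costs. They cut each of the $d$ axes into about $2NL$ intervals and keep one label per box. Yet an approximate Pareto front needs only $O(L^{d-1})$ points. The factor $N^d$ is there to stop errors from building up over the stages.

Their computational study also involves hard time windows. A label that is slightly later than the one it replaces may miss a window, so the error in time must then be zero. It is natural to ask how much of the factor $N^d$ is needed in this setting.

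In this paper, we show that one factor $N$ is needed and that one is enough, for every fixed number of objectives. The contributions are the following.

- Under the FIFO assumption alone, a new trimming rule keeps $O(NL^{d-1}\epsilon^{2-d})$ labels per state and respects all deadlines (Theorem 1).
- With hard deadlines, no deterministic algorithm improves on this rule's number of travel time evaluations by more than a factor $O(\epsilon^{2-d})$ in the worst case. This holds under both assumptions of Dabia et al., whether or not the algorithm is a dynamic program (Theorem 3).
- For constant data with time windows, deterministic trimming without look-ahead needs $(N-2)L^{d-1}-1$ labels. For two objectives the optimal number is $(N+O(1))L$ (Theorems 2 and 4).
- For trimming without look-ahead, randomization lowers the exponent of $N$ by at most an amount that vanishes with $\epsilon$ (Theorem 5).

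Section 2 discusses earlier work, and Sections 3 and 4 describe the model. Section 5 gives the algorithms and Section 6 the lower bounds. Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Trimming goes back to Ibarra and Kim (1975), and Woeginger (2000) gives general conditions under which it yields an approximation scheme. Hansen (1980) and Warburton (1987) approximate multi-objective shortest paths. Papadimitriou and Yannakakis (2000) show that small approximate Pareto fronts exist in general.

Tsaggouris and Zaroliagis (2009) keep one objective exact and use $O((NL)^{d-1})$ labels per vertex. If the exact objective is time, their argument carries over to our setting, and it gives the best earlier bound that we know there. Theorem 1 improves it by a factor of order $(\epsilon N)^{d-2}$. Time-dependent or state-dependent costs of restricted growth are treated by Dabia et al. (2011, 2013) and Maristany de las Casas et al. (2021).

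For two static objectives, the factor $N$ in classical schemes such as that of Lorenz and Raz (2001) has turned out to be avoidable. Ashvinkumar et al. (2025) reduced it for directed graphs, and Ashvinkumar (2026) gave a deterministic near-linear time approximation. Theorem 3 rules out a counterpart for hard deadlines and travel times accessed by evaluation. This form of access is common in approximate dynamic programming; see Halman et al. (2014).

Lower bounds on the number of partial solutions kept by a dynamic program were proved by Alekhnovich et al. (2011) for knapsack and other problems. Our forward schemes are a model in the same spirit. The counting step in Theorem 5 follows the string guessing method of Böckenhauer et al. (2014). The proof of Theorem 1 uses unbiased rounding and conditional expectations, as in Raghavan (1988).

## 3. Definitions, Variables and Background

We describe a dynamic program by its graph of states.

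**Definition 1 (Network).** A network has states in layers $0,\dots,N$, with a single source in layer $0$. The arcs of stage $k$ lead from layer $k-1$ to layer $k$ and may be parallel. An arc $e$ has a travel time $c^e_1(t)\ge0$, costs $c^e_2(t),\dots,c^e_d(t)\ge0$, and a deadline, possibly infinite.

**Definition 2 (Label).** The empty path has label $(t_0,1,\dots,1)$, where $t_0\ge 0$. A path with label $x$ may take arc $e$ if $x_1$ does not exceed the deadline of $e$. Its label then becomes
$$F_e(x)=\big(x_r+c^e_r(x_1)\big)_{r=1}^d .$$
Paths obtained in this way are feasible.

**Definition 3 ($\epsilon$-approximation).** An $\epsilon$-approximation lists feasible paths, with their labels, for every state. For every feasible path whose label $x$ has $x_2,\dots,x_d\le B$, the list of its last state must contain a label $y\le(1+\epsilon)x$.

Starting the costs at $1$ is a normalization. For integer costs starting at $0$, using precision $\epsilon/2$ gives the usual guarantee. Table 1 collects the notation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

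**Table 1. Notation.**

| Variable | Description |
|---|---|
| $N$, $m$ | Numbers of stages and arcs |
| $d\ge2$ | Number of objectives, the first being time |
| $B\ge10$ | Bound on the costs of interest |
| $\epsilon\in(0,1]$ | Precision |
| $L$ | $\epsilon^{-1}\ln B$ |
| $a_+$ | $\max(a,0)$ |

In Dabia et al. (2011), the number of stages is the number of items. Their induction needs a retained schedule to admit the same next item as the schedule it replaces. We make this requirement explicit by comparing labels only at the same state.

## 4. A Dynamic Programming Formulation

Let $\widetilde X(\sigma)$ be the set of labels kept at state $\sigma$. The candidates at a state $\sigma'$ of the next layer are
$$X(\sigma')=\{F_e(y): e=(\sigma,\sigma'),\ y\in\widetilde X(\sigma),\ y \text{ meets the deadline of } e\}.$$

**Definition 4 (Forward scheme).** A forward scheme chooses $\widetilde X(\sigma)\subseteq X(\sigma)$ layer by layer. Its choice in layer $k$ may depend in any way on $N,B,\epsilon$ and the complete data of stages $1,\dots,k$. It has *width* $W$ if it always keeps at most $W$ labels per state. It is *correct* if the kept labels form an $\epsilon$-approximation.

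The two assumptions of Dabia et al. read as follows.

**Assumption 1 (FIFO).** *For every arc, $t+c^e_1(t)$ and $c^e_2(t),\dots,c^e_d(t)$ are nondecreasing in $t$.*

**Assumption 2 (Bounded growth).** *For every arc, objective and time, $c^e_r(\alpha t)\le\alpha c^e_r(t)$ for $1\le\alpha\le2$.*

A *window network* is one in which every arc has constant costs, a time window $[a,b]$ and a constant duration $p$. That is, its travel time including waiting is $(a-t)_++p$, and its deadline is $b$. Window networks satisfy both assumptions.

## 5. Approximation with a Linear Number of Labels

A box rounds every cost, and each rounding can lose a little at every stage. The rule below rounds a single scalar, a smoothed maximum of the costs, and does so for a family of offsets whose size does not depend on $N$.

### 5.1. Setting up the Trimming Rule

For $v=(v_2,\dots,v_d)$, define
$$\Phi(v)=\min_{s\in\mathbb R}\Big\{s+\sum_{r=2}^d(v_r-s)_+^2\Big\}.$$
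The minimizer solves $\sum_r(v_r-s)_+=1/2$, so $\Phi$ can be computed by sorting and rational arithmetic.

Put $\lambda=\lceil5/\epsilon\rceil$ and $\delta=1/(4d\lambda)$. A *scale* is a vector $C=(C_2,\dots,C_d)$ of powers of two in $[1,2B)$. Given a scale, write $\hat y_r=\lambda y_r/C_r$ for $r\ge2$. An *offset* is a vector $z=(z_2,\dots,z_d)$ of multiples of $\delta$ with $z_d=0$ and all $|z_r|\le2\lambda$.

The dynamic program is run once for every scale, and the kept sets are united. At each state, and for each offset $z$, a run does the following.

1. It takes the candidates $y$ with $\Phi(\hat y-z)\le\lambda+2$.
2. It groups them by the value of $\lfloor N\Phi(\hat y-z)\rfloor$.
3. It keeps an earliest label from each group.

### 5.2. Worst Case Performance

The analysis rests on three properties of $\Phi$.

**Lemma 1.**

(a) *$\Phi$ is nondecreasing, and $\Phi(v+a\mathbf 1)=\Phi(v)+a$ for all real $a$.*

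(b) *$\max_r v_r-\frac14\le\Phi(v)\le\max_r v_r$.*

(c) *If $\xi$ is a random vector with mean zero, then $\mathbb E\,\Phi(v+\xi)\le\Phi(v)+\mathbb E\|\xi\|_2^2$.*

Property (c) says that moving to a neighboring offset costs only a variance. Along a path, these variances sum to an amount controlled by its total cost, however many arcs it has.

**Theorem 1.** *Under Assumption 1, with arbitrary deadlines, the rule of Section 5.1 is a correct forward scheme of width $O(NL^{d-1}\epsilon^{2-d})$. The label $y$ representing $x$ can be chosen with $y_1\le x_1$. The scheme makes $O(mNL^{d-1}\epsilon^{2-d})$ evaluations of arc functions and $O(mN(\log B)^{d-1}\epsilon^{7-4d})$ other arithmetic operations.*

For two objectives, classical geometric rounding is already of this order. We record its constant because Theorem 4 matches it.

**Theorem 2.** *For $d=2$, under Assumption 1 and with arbitrary deadlines, there is a correct forward scheme of width at most $(N+1)L+1$.*

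## 6. Lower Bounds

### 6.1. Arbitrary Deterministic Algorithms

Here an algorithm is given the graph, the deadlines and the costs, which are constants. It may evaluate the travel time of any arc at any time, adaptively and in any order. Only evaluations are counted. Backward search, branching and repeated refinement are therefore all allowed.

**Theorem 3.** *Let $N\ge14$, and let $\mu\ge\log_2B+L^{d-1}/N$ be an integer. Consider a deterministic algorithm that computes an $\epsilon$-approximation for all networks with deadlines satisfying Assumptions 1 and 2. On some such network with $N$ stages and $m=\Theta(\mu N)$ arcs, it makes $\Omega(mNL^{d-1})$ evaluations.*

The network has continuous, piecewise linear, nonincreasing travel times, and deadlines only in its last stage. In order to satisfy Assumption 2, it uses time differences that are exponentially small in $N$.

Together with Theorem 1, this gives the deterministic evaluation complexity in the stated range of $m$. It is $\Theta(mNL)$ for two objectives, and of order $mN(\log B)^{d-1}$ for any fixed $d$ and $\epsilon$.

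### 6.2. Deterministic Forward Schemes

In a window network, the arc functions hide nothing. The difficulty for a forward scheme is that it does not know which windows come next.

**Theorem 4.** *Let $N\ge3$. A deterministic forward scheme that is correct on all window networks has width at least $(N-2)L^{d-1}-1$. This holds already for networks with one state per layer and a number of arcs polynomial in $N$ and $L$.*

For $d=2$, the optimal width thus lies between $(N-2)L-1$ and $(N+1)L+1$. The roughly $2NL$ cuts that Dabia et al. place on one axis are asymptotically twice the number of labels needed in total.

### 6.3. Randomized Forward Schemes

The windows in Theorem 4 react to the choices of the scheme. The next result uses windows drawn in advance.

**Theorem 5.** *Let $d=2$, let $a\ge3$ be an integer, and suppose that $\epsilon<1/(a2^{a+3})$, $N\ge2$ and $B\ge2^aN\log_2N$. Every randomized forward scheme of width at most $\frac1{16}N^{1-3/(a+1)}$ fails with probability at least $3/4$ on some window network.*

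Theorems 3–5 also hold without deadlines if Assumption 2 is dropped. Replace each deadline by an upward jump in the travel time, larger than twice the latest feasible arrival time. This preserves Assumption 1, and a label that suffers a jump is too late to represent any path used in the proofs.

## 7. Conclusions

With hard deadlines and fixed $d$ and $\epsilon$, the factor $N^d$ in the label count of Dabia et al. can be reduced to $N$, and their growth assumption can be dropped. Deterministic forward schemes cannot go further, and neither can any deterministic algorithm when travel time evaluations are counted.

For $d\ge3$, a factor $\epsilon^{2-d}$ remains between our bounds. We do not determine the evaluation complexity of randomized algorithms with look-ahead. Our lower bounds also do not cover general algorithms on explicitly given data, or networks that satisfy both assumptions and have no deadlines.

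## Appendix. Proofs

### Proof of Lemma 1

Part (a) follows from the definition. For (b), taking $s=\max_r v_r$ gives the upper bound, and $s+(v_r-s)_+^2\ge v_r-\frac14$ gives the lower bound. For (c), keep the minimizer $s$ of $v$. Since $(b+\xi_r)_+^2\le(b_++\xi_r)^2$ for every real $b$, we have
$$\mathbb E(v_r-s+\xi_r)_+^2\le(v_r-s)_+^2+\mathbb E\xi_r^2 .$$
Summing over $r$ completes the proof. ∎

### Proof of Theorem 1

Fix a feasible path with final label $x^*$ and costs at most $B$. Consider the run whose scale satisfies $x^*_r\le C_r<2x^*_r$. Every prefix label $x$ of the path has $0\le\hat x_r\le\lambda$. For a label $y$ and a real vector $z$ with $z_d=0$, put
$$\Psi(x,y,z)=\Phi(\hat y-z)-\hat x_d+\sum_{r=2}^{d-1}(z_r-\hat x_r+\hat x_d)^2 .$$

*Consequences of $\Psi\le2$.* First, $\Phi(\hat y-z)\le\lambda+2$. Second, Lemma 1(b) gives $\Phi(\hat y-z)\ge\hat y_d-\frac14\ge-\frac14$. Each square in $\Psi$ is therefore at most $\lambda+\frac94\le\lambda^2$, so $|z_r|\le2\lambda$. Third, Lemma 1(b) and the inequality $b\le b^2+\frac14$ give, for $2\le r\le d$,
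$$\hat y_r-\hat x_r\le\Phi(\hat y-z)+\tfrac14-\hat x_d+(z_r-\hat x_r+\hat x_d)\le\Psi+\tfrac12\le\tfrac52. \tag{1}$$

*The invariant.* Let $x$ be the label after $k$ arcs. We claim that there are a label $y$ kept at the same state and an offset $z$ such that
$$y_1\le x_1,\qquad \Psi(x,y,z)\le\frac kN+2\delta\sum_{r=2}^{d-1}(\hat x_r+\hat x_d). \tag{2}$$
The right side is at most $1+4d\delta\lambda=2$.

Charge the initial unit of each cost to the first arc. Then $\hat x=\hat y=0$ at the source, and (2) holds with $z=0$.

Suppose that (2) holds and that the path continues along $e$. Since $y_1\le x_1$, the label $y$ meets the deadline of $e$. Put $x'=F_e(x)$, $y'=F_e(y)$ and $g=\hat x'-\hat x\ge0$. Assumption 1 gives $y'_1\le x'_1$ and $\hat y'\le\hat y+g$.

Let $\bar z=z+g-g_d\mathbf 1$, so that $\bar z_d=0$. Passing from $(x,z)$ to $(x',\bar z)$ leaves the squares in $\Psi$ unchanged, and $\hat y'-\bar z\le\hat y-z+g_d\mathbf 1$. By Lemma 1(a),
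$$\Psi(x',y',\bar z)\le\Psi(x,y,z).$$

Round each $\bar z_r$ at random to an adjacent multiple of $\delta$, preserving its mean. The variance is at most $\delta$ times the distance from $\bar z_r$ to $\delta\mathbb Z$. As $z_r\in\delta\mathbb Z$, it is at most $\delta(g_r+g_d)$, and it is zero for $r=d$. In expectation, the squares grow by the sum of these variances. By Lemma 1(c), the term $\Phi$ grows by at most the same sum. Hence some outcome $z'$ satisfies
$$\Psi(x',y',z')\le\Psi(x,y,z)+2\delta\sum_{r=2}^{d-1}(g_r+g_d)\le2 .$$
Thus $z'$ is an offset, and $y'$ belongs to one of its groups. The label kept from that group is no later than $y'$, and its value of $\Phi$ exceeds that of $y'$ by less than $1/N$. This proves (2) for $k+1$.

At the end of the path, (1) gives $y_r\le x^*_r+5C_r/(2\lambda)\le(1+\epsilon)x^*_r$ for $r\ge2$.

*Counting.* There are $O((\log B)^{d-1})$ scales and $O(\lambda^{2d-4})$ offsets. Since $\Phi(\hat y-z)\ge-\frac14$, each offset has $O(N\lambda)$ groups. The product is the stated width. Each kept label is extended once along each outgoing arc, and each candidate is tested against every offset in its own run. This gives the other two bounds. ∎

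### Proof of Theorem 2

Let $\kappa=1+\epsilon/N$. Each label $y$ carries a number $\ell$, initially $1$. When the label takes arc $e$, add $c_2^e(y_1)$ to $\ell$ and round the result down to a power of $\kappa$. At each state, keep an earliest label for each value $\ell\le B$. The width is at most $1+\ln B/\ln\kappa\le(N+1)L+1$.

By Assumption 1 and induction, every feasible label $x$ with $x_2\le B$ has a kept label at its state with $y_1\le x_1$ and $\ell\le x_2$. Along the path of this kept label, $\ell$ never decreases. Each of the at most $N$ roundings therefore removes at most $\epsilon/N$ times the final value of $\ell$. Hence $y_2\le(1+\epsilon)\ell\le(1+\epsilon)x_2$. ∎

### Proof of Theorem 3

We build a base network in which time can be gained only by paying tolls. If the algorithm makes too few evaluations, we insert free gains where it has not looked.

Let $h=\lfloor(N-2)/12\rfloor\ge N/25$. Let $\Gamma$ be the set of powers of $1+10\epsilon$ in $[1,B/5]$, so $|\Gamma|=\Theta(L)$. List the cost vectors in $\Gamma^{d-1}$ in increasing lexicographic order as $C^1,\dots,C^J$. Put
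$$p_j=13hj,\qquad I_j=\{p_j,\dots,p_j+12h\},\qquad P=13h(J+1).$$
Let $f_j$ be the integral power of two in $(\epsilon C^j_d/h,\ 2\epsilon C^j_d/h]$. The $f_j$ take at most $\log_2B$ distinct values.

*Travel times.* The *position* of time $t$ in layer $k$ is $2^k(kP-t)$, so a larger position is earlier. For a set $Z$ of positive integers, let $g_Z(p)=p+1$ for $p\in Z$ and $g_Z(p)=p$ for the other integers $p\ge0$. Interpolate linearly between integers. The slopes of $g_Z$ lie in $[0,2]$.

An arc of *type* $Z$ sends position $p\ge0$ in its tail layer to position $g_Z(p)$ in its head layer. At negative positions its travel time is $P$, as it is at position $0$. As a function of time, its arrival time has slopes in $[0,1]$. Its travel time is therefore FIFO, positive and nonincreasing, and both assumptions hold.

*The base network.* Let $t_0=0$. Every layer but the last has one state.

- Stage 1 has an arc for each $j$, with constant travel time, that produces position $p_j$ and costs $C^j$.
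- Next come $6h$ rounds of two stages each. The first stage of a round has $\mu$ free arcs of type $\emptyset$, called *test arcs*.
- The second stage of a round has one free arc of type $\emptyset$. For each distinct value $f$ among the $f_j$, it also has a *toll arc* of type $\bigcup_{j:f_j=f}I_j$, which adds $f$ to objective $d$.
- Any remaining stages before the last have one free arc of type $\emptyset$.
- Stage $N$ has, for each $j$, a free arc of unit travel time to a separate state $\sigma_j$. Its deadline admits exactly the positions at least $p_j+5h$.

The condition on $\mu$ gives $m=\Theta(\mu N)$.

A path that starts with arc $j$ stays in $I_j$. Its position grows by one exactly when it pays the toll $f_j$. So every feasible label $y$ at $\sigma_j$ either starts with arc $j$ and pays $f_j$ at least $5h$ times, or starts with an arc $j'>j$. Consequently,
$$y_d\ge C^j_d+5hf_j\qquad\text{or}\qquad y_r\ge(1+10\epsilon)C^j_r\ \text{ for some } r\ge2. \tag{3}$$

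*The modification.* Suppose that the algorithm makes fewer than $J\mu h^2/2$ evaluations on the base network. Call a pair of a round and an integer $p$ *inspected* if every test arc of that round was evaluated at some position in $(p-1,p+1)$. An evaluation serves at most two integers, so fewer than $Jh^2$ pairs are inspected.

For $1\le j\le J$ and $0\le i<h$, consider the diagonal
$$\{(h+s,\ p_j+i+s-1):1\le s\le5h\}.$$
These $Jh$ diagonals are disjoint, so one of them contains fewer than $h$ inspected pairs. Fix its $j$ and $i$. For each uninspected pair on it, with position $p$, choose a test arc of that round that was not evaluated in $(p-1,p+1)$, and change its type to $\{p\}$. This alters the arc only inside that interval. The algorithm receives the same answers on the modified network and returns the same labels. Those at $\sigma_j$ all satisfy (3).

In the modified network, start with arc $j$ and pay $f_j$ in $i$ of the first $h$ rounds. Then follow the diagonal. In each round, gain one position by the modified test arc if there is one, and by paying $f_j$ otherwise. This path reaches $\sigma_j$ and pays at most $2h$ tolls. Its label satisfies
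$$x_r=C^j_r\quad(2\le r<d),\qquad x_d\le C^j_d+2hf_j\le(1+4\epsilon)C^j_d\le B.$$
Since $hf_j>\epsilon C^j_d$ and $\epsilon\le1$, we have $(1+\epsilon)x_d<C^j_d+5hf_j$. Also $(1+\epsilon)x_r\le(1+9\epsilon)C^j_r$ for all $r\ge2$. No label satisfying (3) approximates $x$, a contradiction.

Hence the algorithm makes at least $J\mu h^2/2=\Omega(mNL^{d-1})$ evaluations. ∎

### Proof of Theorem 4

Let the scheme have width $W$. We construct each stage after the scheme has trimmed the preceding layer. Since the scheme is deterministic and does not see later stages, it makes the same choices on the finished network.

Put $U=(N-2)L$, $\Gamma=\{e^{\epsilon j}:j=0,\dots,\lceil L\rceil-1\}$ and $J=|\Gamma|^{d-2}\ge L^{d-2}$. Let $K=\lceil JU^2\rceil$ and $w_i=B^{i/K}$ for $0\le i\le K$. A *slot* is a pair $(q,i)\in\Gamma^{d-2}\times\{0,\dots,K\}$, with nominal cost vector $(q,w_i)$. Choose numbers $\tau(q,i)\in(0,1)$ that decrease strictly in the lexicographic order of slots. A label in layer $k$ is *on* slot $(q,i)$ if its time is $2k+\tau(q,i)$.

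*The stages.* Let $t_0=0$. Stage 1 has an arc to each slot, producing its nominal cost. In each of the stages $2,\dots,N-1$, every slot $(q,i)$ is given a parent $(q,a)$ with $a\le i$, and one arc. The window of this arc is the single time of the parent slot. The arc arrives on $(q,i)$ and adds $w_i-w_a$ to objective $d$. By induction, every slot is reached at its nominal cost by some feasible path.

Call a label on $(q,i)$ *native* if $(y_2,\dots,y_{d-1})=q$. Waiting leads only to lexicographically smaller slots, and these costs never change after stage 1. Hence a native label extends a native label with the same $q$. A non-native label on $(q,i)$ exceeds $q$ in some coordinate by a factor of at least $e^\epsilon>1+\epsilon$.

We may assume that, in layers $1,\dots,N-2$, the scheme keeps a native label on $(q,K)$ for every $q$. Otherwise, make every slot its own parent from then on, and end with a free arc whose window is the time of $(q,K)$. The scheme then fails.

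*Choosing the parents.* We maintain numbers $E_k(q,i)\ge0$, nondecreasing in $i$, such that every native candidate on $(q,i)$ in layer $k$ has
$$y_d\ge w_i+E_k(q,i). \tag{4}$$
Start with $E_1=0$. After layer $k$ is trimmed, cut $\{0,\dots,K\}$, separately for each $q$, after every index that holds a kept native label. This produces at most $W$ blocks in total. Define
$$E_{k+1}(q,i)=\max\{E_k(q,b)+w_b-w_a:\ [a,b]\text{ is a block for } q,\ a\le i\}.$$
The parent of $(q,i)$ is $(q,a)$ for a maximizing block $[a,b]$.

The function $E_{k+1}$ is nondecreasing in $i$. A kept native label with this $q$ that meets the window is on a slot of index at least $a$, and hence at least $b$. Its cost after the arc is at least $w_b+E_k(q,b)+w_i-w_a$. This proves (4) for $k+1$.

*Growth of the error.* Take a block $[a,b]$ with $g=b-a+1$ slots. Each of its slots has $E_{k+1}-E_k\ge w_b-w_a$. By the arithmetic-geometric mean inequality and $2\sinh(u/2)\ge u$ for $u\ge0$,
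$$\sum_{i=a}^b\frac{E_{k+1}(q,i)-E_k(q,i)}{w_i}\ge g\,\frac{w_b-w_a}{\sqrt{w_aw_b}}\ge g(g-1)\frac{\ln B}{K}.$$
There are $Q=J(K+1)$ slots, so the block sizes satisfy $\sum g(g-1)\ge Q^2/W-Q$. Each stage therefore raises the average of $E/w$ over all slots by at least $(J/W-1/K)\ln B$. Hence some slot has
$$E_{N-1}(q,i)/w_i\ge(N-2)(J/W-1/K)\ln B .$$

Let stage $N$ be a single free arc whose window is the time of this slot. A feasible path ends with costs $(q,w_i)$. Every kept label that meets the window either exceeds $q$ in some coordinate by a factor greater than $1+\epsilon$, or has $y_d\ge w_i+E_{N-1}(q,i)$. Correctness therefore forces $J/W\le1/U+1/K$, and so
$$W\ge\frac{JU}{1+U/K}\ge JU-\frac{JU^2}{K}\ge(N-2)L^{d-1}-1.\qquad∎$$

### Proof of Theorem 5

Let $A=2^a$ and $R=2A$. Let $S$ be the largest integer with $2R^{S-1}\le N$, and put $T=R^{S-1}$. Since $R^S>N/2$, the width $W$ of the scheme satisfies
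$$W\le\tfrac18(R^S)^{(a-2)/(a+1)}=\tfrac18(A/4)^S. \tag{5}$$

*The random network.* Slots are now strings $w\in\{0,\dots,A-1\}^S$, with value $V(w)=\sum_{s=0}^{S-1}w_sR^s$. They are assigned times as in the preceding proof, a larger value being earlier. Stage 1 has an arc of cost $V(w)$ to each slot $w$.

Then come rounds $k=1,\dots,T$. Round $k$ has one stage of *level* $s$ for each $s<S$ such that $R^s$ divides $k$. This stage has an independent uniform digit $\xi\in\{0,\dots,A-1\}$. For every slot $w'$ with $w'_s=\xi$ and every digit $b$, it has an arc of cost $bR^s$ whose window is the time of $w'$. The arc arrives on the slot obtained from $w'$ by setting digit $s$ to $b$.

There are at most $2T\le N$ stages in all. Pad the network to $N$ stages with free arcs that have no deadline.

*Cost of a path.* If a path on slot $w$ waits for the window of $w'$, we say that it *loses* $V(w)-V(w')\ge0$. Let $\beta$ be $1$ plus the sum of $\xi R^s$ over the stages so far. By induction, a path on slot $w$ has cost
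$$\beta+V(w)+\text{its total loss}.$$
One path always chooses the digit that the next stage of the same level will ask for, and chooses $0$ if there is no such stage. It loses nothing, and its final cost is
$$\beta\le1+(A-1)ST\le AST\le B .$$

*Wrong digits cause loss.* Suppose that a wait changes the slot, and let $s$ be the highest digit changed. The lower digits contribute less than $R^s/2$ to $V$, so the loss is at least $R^s/2$. The sum of $R^j$ over all changed digits $j$ is at most $2R^s$, and hence at most four times the loss.

Let $\pi(k)$ be the string whose digit $s$ is the $\xi$ of the first level-$s$ stage in round $k$ or later. Consider any complete feasible path, and let $w(k)$ be its slot at the start of round $k$. If $w(k)_s\ne\pi(k)_s$, then a wait must change digit $s$ before the path takes an arc of that stage. This wait lies in the same period $(jR^s,(j+1)R^s]$ of rounds as $k$. One such change thus accounts for at most $R^s$ values of $k$. Writing $\operatorname{dist}$ for Hamming distance, we obtain
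$$\sum_{k=1}^T\operatorname{dist}(w(k),\pi(k))\le4\cdot\text{total loss}. \tag{6}$$

*The scheme has many wrong digits.* The string $\pi(k)$ is uniform and independent of the labels kept at the start of round $k$. For a fixed string $w$, a union bound over the set of agreeing positions gives
$$\Pr[\operatorname{dist}(w,\pi(k))\le S/a]\le2^SA^{-(S-S/a)}=(4/A)^S .$$
By (5), the probability that some kept label is this close to $\pi(k)$ is at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens in at most $T/2$ rounds.

Every prefix of a path retained at the end was itself kept. In the event above, (6) shows that every such path loses at least $ST/(8a)>\epsilon AST\ge\epsilon\beta$, so the scheme fails. Averaging over the digits gives a fixed network on which it fails with probability at least $3/4$. ∎
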